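# The mean squared error of CV for linear and quadratic discrimination in high-dimensional non-normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cross-validation (CV) estimator of the probability of misclassification when the dimension is comparable to the total sample size $N$. Nakagawa (2018) showed that its mean squared error is $O(N^{-1})$ for two normal populations with a common covariance matrix and for rules close to Fisher's. He left the non-normal case and the quadratic discriminant open. We prove the same rate in both cases. The populations are linear images of independent variables with bounded sixteenth moments; they may be discrete and may have different covariance matrices. The bound is non-asymptotic, has no logarithmic factor and is uniform in the cut-off point. It extends to ridge-type rules with more variables than observations and to multifold CV. We also show that the bias of CV for the quadratic rule has exact order $N^{-1/2}$ in a normal model, whereas it is $O(N^{-1})$ for Fisher's rule.

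*Mathematics Subject Classification.* Primary 62H30; Secondary 62H12.

*Key words and phrases.* Discriminant analysis; Probability of misclassification; Cross-validation; Non-normality; Quadratic discriminant function; High-dimensional.

## 1. Introduction

We ask how accurately CV estimates the error of a classification rule when the dimension is large and the populations are not normal. The training data $X$ consist of independent observations $x_{k1},\dots,x_{kN_k}$ from $p$-variate populations $\Pi_k$ $(k=1,2)$, and $N=N_1+N_2$. A discriminant function $d$ assigns $x$ to $\Pi_1$ if $d(x)>c$ and to $\Pi_2$ otherwise. For a new observation $x$ from $\Pi_1$, the conditional and the expected probabilities of misclassification are
$$P_X(2|1)=\Pr\{d(x)\le c\mid X\},\qquad P(2|1)=\mathrm E[P_X(2|1)].$$

Let $\bar x_k$ be the sample means, and put
$$W_k=\sum_i(x_{ki}-\bar x_k)(x_{ki}-\bar x_k)^\top,\qquad S_k=\frac{W_k+\Omega}{N_k-1},\qquad S=\frac{W_1+W_2+\Omega}{N-2}.$$
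Here $\Omega$ is a non-random positive semidefinite matrix. The classical rules have $\Omega=O$. We consider the family of Fujikoshi and Seo (1998),
$$D_b(x)=(x-\bar x_2)^\top S^{-1}(x-\bar x_2)-b\,(x-\bar x_1)^\top S^{-1}(x-\bar x_1),$$
which contains Fisher's function $d_F=D_1/2$ up to a factor. We also consider the quadratic discriminant function
$$d_Q(x)=(x-\bar x_2)^\top S_2^{-1}(x-\bar x_2)-(x-\bar x_1)^\top S_1^{-1}(x-\bar x_1)+\log\frac{\det S_2}{\det S_1}.$$
If a required matrix is singular or undefined, we set $d=0$.

Parametric estimators of $P(2|1)$, such as that of Tonda *et al.* (2017), are derived under normality. The appeal of CV (Lachenbruch and Mickey, 1968) is that its definition involves no distribution. Its high-dimensional theory for these rules has nevertheless relied on normality. Zollanvari *et al.* (2011) treated normal populations with a known covariance matrix. Nakagawa (2018, Theorem 4) proved that the mean squared error (MSE) is $O(N^{-1})$ for normal populations with an unknown common covariance matrix, when $b=1+O(N^{-1})$, $p/N\to c_0\in(0,1)$ and the Mahalanobis distance is bounded. His proof uses the Wishart distribution, and he named the non-normal case and the quadratic rule as open problems. For the limits of the error probabilities themselves, see Wang and Jiang (2018) and Yang and Cheng (2018).

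There is also a high-dimensional theory of CV for regression models. Rahnama Rad *et al.* (2020) and Zou *et al.* (2024) bounded the MSE of leave-one-out CV for penalized estimators. Park and Lee (2026) studied its distribution in logistic regression. Pintelas (2027) found the variance of CV for ridge regression, also with non-normal designs, but did not treat classification. Zou *et al.* (2026) obtained the rate $N^{-1}+V^{-2}$ for $V$-fold CV, up to logarithms, for strongly convex estimators and a twice differentiable test loss. Their general stability bound contains the mean squared change of the centered loss when one observation is deleted. For an indicator whose argument moves by $N^{-1/2}$, this quantity is typically of order $N^{-1/2}$, so that bound does not give the rate $N^{-1}$ for the error count.

We prove the rate $N^{-1}$ for $D_b$ with any $b$, and for $d_Q$, without assuming normality or even a density. Several tools are borrowed:

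- Writing the covariance of two held-out losses as a product of two increments is a device of Kumar *et al.* (2013).
- Zou *et al.* (2026) control the risk by its stability and the Efron–Stein inequality.
- Band-limited majorants and minorants go back to Beurling and Selberg (see Vaaler, 1985).
- Expanding the nonlinear part of a statistic on a small block of variables is familiar from Bickel *et al.* (1986).
- The treatment of almost sparse vectors follows Litvak *et al.* (2005) and Rudelson and Vershynin (2008).

The main new steps are to show that estimation noise spreads the fitted discriminant function over many independent variables, and to deduce a bound on its characteristic function with polynomial weights.

Section 2 contains the bound on the MSE. Section 3 treats the bias and its correction, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2. Asymptotic properties

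We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\alpha$ for the Euclidean, operator, Frobenius and $L^\alpha$ norms. Put
$$\sigma=\max\{1,|1-b|\sqrt N\},\quad \beta=(1-b)\sqrt N/\sigma\quad\text{for }D_b;\qquad \sigma=\sqrt N,\quad\beta=1\quad\text{for }d_Q,$$
and $\tau=N^{-1}+|\beta|N^{-1/2}$. Thus $|\beta|\le1$ and $\tau\le2N^{-1/2}$. If $b=1+O(N^{-1})$, then $\tau=O(N^{-1})$. We assume the following for a constant $K\ge2$.

**(A1)** An observation from $\Pi_k$ has the form $\mu_k+\Gamma_kz$, where $\Gamma_k$ is $p\times m$. The coordinates of $z$ are independent, with $\mathrm Ez_j=0$, $\mathrm Ez_j^2=1$ and $\mathrm Ez_j^{16}\le K$. Their laws may depend on $j$, $k$ and $N$. The matrices $\Sigma_k=\Gamma_k\Gamma_k^\top$ are nonsingular and satisfy $K^{-1}\Sigma_1\le\Sigma_2\le K\Sigma_1$.

**(A2)** $\min(N_1,N_2,p)\ge N/K$, $m\le KN$ and $\Omega\le KN\Sigma_1$. Unless $\Omega\ge(N/K)\Sigma_1$, we also require $N-p\ge N/K$ for $D_b$, and $\min(N_1,N_2)-p\ge N/K$ for $d_Q$.

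**(A3)** $\Delta^2=(\mu_1-\mu_2)^\top\Sigma_1^{-1}(\mu_1-\mu_2)\le K\sigma$.

These conditions contain the setting of Nakagawa (2018). They put no restriction on the eigenvalues of $\Sigma_1$.

For each $i\le N_1$, delete from $X$ at most $r$ observations, including $x_{1i}$, and call the remaining sample $\mathcal T_i$. The deleted indices are chosen independently of the data, and we regard them as fixed. Let $d_{\mathcal T}$ be the discriminant function computed from a sample $\mathcal T$, with the same $b$ and $\Omega$. Define
$$\hat P=\frac1{N_1}\sum_{i=1}^{N_1}1\big(d_{\mathcal T_i}(x_{1i})\le c\big).\tag{1}$$
For $r=1$ this is the leave-one-out estimator $\hat P_{CV}$.

**THEOREM 1.** *Let $d$ be $D_b$ or $d_Q$, and assume (A1)–(A3). There is a constant $C$, depending only on $K$, such that for all $b$, $c$ and $r$,*
$$\mathrm E\{\hat P-P(2|1)\}^2+\mathrm E\{\hat P-P_X(2|1)\}^2\le C\left(N^{-1}+r^2\tau^2\right).$$
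*In particular, $\mathrm{MSE}(\hat P_{CV})\le C/N$ for both targets.*

For Fisher's rule and $V$ folds of nearly equal size, the bound is $C(N^{-1}+V^{-2})$.

**REMARK 1.** No estimator has a better rate over this class. Take $d_F$, $\Omega=O$, $c=0$, $N_1=N_2$, $p/N\to1/2$, and the populations $N_p(0,I)$ and $N_p((\Delta,0,\dots,0)^\top,I)$. The limit of $P(2|1)$ is strictly decreasing in $\Delta$ (Fujikoshi and Seo, 1998). For an estimator $T\in[0,1]$, the Cramér–Rao inequality gives $|\partial\mathrm ET/\partial\Delta|\le(N_2\mathrm{Var}\,T)^{1/2}$. Hence the MSE of $T$ cannot be $o(N^{-1})$ uniformly on $1\le\Delta\le2$.

**REMARK 2.** The lower bound on $p$ cannot simply be omitted. Let $p=1$ and $N_1=N_2$, and let $\Pi_1$ and $\Pi_2$ be uniform on $\{0,2\}$ and $\{-2,0\}$. With $d_F$ and $c=0$, the sign of $\bar x_1+\bar x_2$ decides how the atom at $0$ is classified. So $\hat P_{CV}$ tends in law to the uniform distribution on $\{0,1/2\}$, while $P(2|1)\to1/4$.

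From now on, $C$ and $\kappa$ denote large and small positive constants that depend only on $K$ and may change from line to line. We may assume that $N$ is large and $r\le N/(2K)$, since otherwise Theorem 1 is trivial. The transformation $x\mapsto\Sigma_1^{-1/2}(x-\mu_1)$, with the corresponding change of $\Omega$, leaves the rules unchanged. We therefore assume $\mu_1=0$ and $\Gamma\Gamma^\top=I_p$, where $\Gamma=\Gamma_1$.

Let $z$ be as in (A1), and let $a(z)=z^\top Az+w^\top z+w_0$ with $A$ symmetric. Put $a_j=\mathrm E[az_j]$, $a_{jl}=2A_{jl}$ for $j\ne l$, and
$$\rho(a)=\Big\{\sum_j\min(a_j^2,N^{-1})+\sum_{j<l}a_{jl}^2\Big\}^{1/2}.$$
The variables $z_j$ and $z_jz_l$ $(j<l)$ are centered and orthonormal, and $a_{jl}=\mathrm E[az_jz_l]$. Bessel's inequality therefore gives
$$|\rho(a+e)-\rho(a)|\le(\mathrm{Var}\,e)^{1/2}\tag{2}$$
for every quadratic polynomial $e$. We call $a$ *$M$-regular* if
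$$\|A\|\le MN^{-1/2},\qquad\mathrm{Var}\,a\le M,\qquad\rho(a)\ge1/M.$$

**LEMMA 1.** *If $a$ is $M$-regular and $f$ is a polynomial in $z$ of degree at most $8$, then*
$$|\mathrm E[f\exp(ita)]|\le C(1+|t|)^{-11/5}\|f\|_2\tag{3}$$
*for $|t|\le\kappa\sqrt N$. Here $C$ and $\kappa$ depend only on $K$ and $M$.*

By a *subsample* we mean $X$ with at most $r+1$ specified observations deleted. Its *score* is $a_{\mathcal T}(x)=\{d_{\mathcal T}(x)-c\}/\sigma$, regarded as a polynomial in $z$ through $x=\Gamma z$. In the next three lemmas, sample means and covariance matrices are those of $\mathcal T$, and $\delta=\bar x_1-\bar x_2$.

**LEMMA 2.** *There is $M=M(K)$ such that each subsample $\mathcal T$ has the following properties with probability at least $1-CN^{-2}$.*

*(a) $|\bar x_k-\mu_k|\le C$ and $|\delta|^2\le C\sigma$.*

*(b) The sample covariance matrices used by $d$ have their eigenvalues in $[\kappa,C]$.*

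*(c) $a_{\mathcal T}$ is $M$-regular. For $d_Q$, its matrix $A$ also satisfies $\|A\|_F\ge\kappa$.*

We call such a subsample *good*. Fix a good $\mathcal T$, and add to it an observation $y$ from $\Pi_k$, independent of $x$. Let $G=S^{-1}$ for $D_b$ and $G=S_k^{-1}$ for $d_Q$. Write $a=a_{\mathcal T}$ and $e=a_{\mathcal T+y}-a_{\mathcal T}$, and put
$$\xi=y-\bar x_k,\qquad g=G\xi,\qquad q=\xi^\top g/N,\qquad u=(x-\bar x_1)^\top g,\qquad v=\sigma^{-1/2}\delta^\top g.$$

**LEMMA 3.** *(a) We have*
$$e=e_0(x)+N^{-1}(\alpha_1u+\alpha_0)+\beta N^{-1/2}\{F_1(q)u^2/N+F_0(q)\}.\tag{4}$$
*The polynomial $e_0$ does not depend on $y$, and $\|e_0\|_2\le C\tau$. The coefficients $\alpha_0,\alpha_1$ do not depend on $x$, and satisfy $|\alpha_1|\le C(1+|v|)$ and $|\alpha_0|\le C(1+v^2+q)$. The functions $F_0,F_1$ are $C$-Lipschitz on $[0,\infty)$, with $|F_1|\le C$ and $|F_0(0)|\le C$.*

*(b) $\sqrt N|e|\le U$, where $U(x,y)\ge1$ is a polynomial of degree at most $2$ in each of $x$ and $y$, and $\|U\|_8\le C$.*

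*(c) There is a set $\mathcal Y$ with $\Pr(y\notin\mathcal Y)\le CN^{-2}$ such that, for $y\in\mathcal Y$ and $0\le\theta\le1$, the polynomial $a+\theta e$ satisfies Lemma 2(c), with new constants depending only on $K$.*

We next enclose the indicator in (1) between two smooth functions. Let
$$\omega(s)=\Big(\frac{\sin s}{s}\Big)^2+\Big(\frac{\cos s}{s-\pi/2}\Big)^2.$$
Then $\kappa\le(1+s^2)\omega(s)\le C$ and $|\omega'|\le C\omega$, and the Fourier transform of $\omega$ is supported in $[-2,2]$. For $h>0$ and a large absolute constant $C_0$, the uniformly bounded functions
$$\psi_\pm(s)=\int_{s/h}^\infty\omega^2\Big/\int_{-\infty}^\infty\omega^2\ \pm\ C_0\,\omega(s/h)$$
satisfy $\psi_-(s)\le1(s\le0)\le\psi_+(s)$. Let $\psi$ be either of them. Then
$$|\psi(s+s')-\psi(s)|\le C\{1+(s'/h)^2\}\,\omega(s/h).\tag{5}$$
This follows from boundedness if $|s'|\ge|s|/2$, and from the mean value theorem otherwise. Moreover,
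$$-\psi'(s)=\frac1{2\pi}\int\exp(its)\chi(ht)\,dt,\tag{6}$$
where $\chi$ is continuous, does not depend on $h$, vanishes outside $[-4,4]$, and has $\chi(0)=1$. The function $h^{-1}\omega(s/h)$ has a representation of the same form with another bounded $\chi$ supported in $[-4,4]$.

Call $h$ *allowed* if (3) holds on $|t|\le4/h$ for all the polynomials $a+\theta e$ in Lemma 3(c). By Lemma 1, $h=C_1N^{-1/2}$ is allowed for a large $C_1=C_1(K)\ge1$. Since $(1+|t|)^{-6/5}$ is integrable, every allowed $h$ gives
$$|\mathrm E_x[f\,\omega(a/h)]|\le Ch\|f\|_2,\qquad|\mathrm E_x[f\psi'(a)]|+|\mathrm E_x[f\psi''(a+\theta e)]|\le C\|f\|_2\tag{7}$$
for polynomials $f$ of degree at most $8$ and $y\in\mathcal Y$.

Define $R(\mathcal T)=\mathrm E_x[\psi(a_{\mathcal T}(x))]$, written $R_\pm$ when the sign matters, and $\Lambda(f)=\mathrm E_x[f\psi'(a)]$.

**LEMMA 4.** *If $\mathcal T$ is good and $h$ is allowed, then*
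$$\mathrm E_y\{R(\mathcal T+y)-R(\mathcal T)-\Lambda(e)\}^2\le CN^{-2},\qquad\mathrm{Var}_y\,\Lambda(e)\le CN^{-2},\qquad|\mathrm E_y\Lambda(e)|\le C\tau.$$

**PROOF OF THEOREM 1.** Put $L_i=\psi(a_{\mathcal T_i}(x_{1i}))$, and let $\hat P_\pm$ be the average of the $L_i$ for $\psi=\psi_\pm$. Then
$$\hat P_-\le\hat P\le\hat P_+,\qquad R_-(X)\le P_X(2|1)\le R_+(X).\tag{8}$$

First consider the means, for any allowed $h$. Since $\psi$ is bounded, a subsample that is not good contributes $O(N^{-2})$ to an expectation. By (7), $\mathrm E[R_+(X)-R_-(X)]\le C(h+N^{-2})$. By Lemma 4, restoring one deleted observation changes $\mathrm ER$ by at most $C\tau$. As $\mathrm EL_i=\mathrm ER(\mathcal T_i)$, we obtain
$$|\mathrm ER_\pm(X)-P(2|1)|\le C(h+N^{-2}),\qquad|\mathrm E\hat P_\pm-P(2|1)|\le C(h+r\tau).\tag{9}$$

Now take $h=C_1N^{-1/2}$. The Efron–Stein inequality states that $\mathrm{Var}\,R(\mathcal T)\le\sum_{y\in\mathcal T}\mathrm E[\mathrm{Var}_yR(\mathcal T)]$. With Lemmas 2 and 4, it gives
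$$\mathrm{Var}\,R(X)\le C/N,\qquad\mathrm{Var}\,R(\mathcal T_i)\le C/N.\tag{10}$$

We claim that $|\mathrm{Cov}(L_i,L_j)|\le C/N$ for $i\neq j$. Write $x=x_{1i}$ and $y=x_{1j}$, and let $\mathcal F$ be generated by the other observations. Since $\mathrm E[L_i|\mathcal F]=\mathrm E[R(\mathcal T_i)|\mathcal F]$, (10) shows that the covariance of the two conditional means is $O(N^{-1})$. It remains to bound the conditional covariance.

Let $a$ and $\tilde a$ be the scores of $\mathcal T_i\setminus\{y\}$ and $\mathcal T_j\setminus\{x\}$. These subsamples are $\mathcal F$-measurable, and by Lemma 2 we may assume that both are good. Write
$$L_i=\psi(a(x))+\Xi,\qquad L_j=\psi(\tilde a(y))+\tilde\Xi.$$
Here $\Xi=0$ if $y$ is not a member of $\mathcal T_i$, and similarly for $\tilde\Xi$. Conditionally on $\mathcal F$,
$$\mathrm{Cov}(L_i,L_j)=\mathrm{Cov}_y\big(\mathrm E_x\Xi,\psi(\tilde a(y))\big)+\mathrm{Cov}_x\big(\psi(a(x)),\mathrm E_y\tilde\Xi\big)-\mathrm E\Xi\,\mathrm E\tilde\Xi+\mathrm E[\Xi\tilde\Xi].$$
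The variable $\mathrm E_x\Xi$ is an increment of $R$. By Lemma 4, it has standard deviation $O(N^{-1})$ and mean $O(N^{-1/2})$. The same holds for $\mathrm E_y\tilde\Xi$. Thus the first three terms are $O(N^{-1})$.

For the last term, (5) and Lemma 3(b) give
$$|\Xi\tilde\Xi|\le C\,\Theta(x,y)\,\omega(a(x)/h)\,\omega(\tilde a(y)/h),\qquad\Theta=U^2\tilde U^2,$$
where $U$ and $\tilde U$ are the envelopes for the two subsamples. The polynomial $\Theta$ has degree at most $8$ in each argument, and $\|\Theta\|_2\le C$.

Let $\pi$ and $\tilde\pi$ be the orthogonal projections of $\omega(a/h)$ and $\omega(\tilde a/h)$ onto the polynomials of degree at most $8$ in $L^2(\Pi_1)$. By (7), both have norm at most $Ch$. Since $x$ and $y$ are independent,
$$\mathrm E|\Xi\tilde\Xi|\le C\,\mathrm E[\Theta(x,y)\pi(x)\tilde\pi(y)]\le C\|\Theta\|_2\|\pi\|_2\|\tilde\pi\|_2\le Ch^2\le C/N.$$
This proves the claim, and hence $\mathrm{Var}\,\hat P_\pm\le C/N$.

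Finally, (8) and (9) give
$$\mathrm E\{\hat P-P(2|1)\}^2\le\sum_\pm\mathrm E\{\hat P_\pm-P(2|1)\}^2\le C(N^{-1}+r^2\tau^2).$$
In the same way, (8)–(10) give $\mathrm E\{P_X(2|1)-P(2|1)\}^2\le C/N$. The theorem follows. ∎

## 3. The bias of CV and its correction

Theorem 1 implies that the bias of $\hat P_{CV}$ is $O(N^{-1/2})$. We now show that the linear and the quadratic rules behave differently at this order.

### 3.1. Fisher's rule

Corollary 1 of Nakagawa (2018) gives a bias of order $N^{-1}$ for normal populations. Cramér's condition is enough for this conclusion.

**THEOREM 2.** *Let $d=d_F$ and assume (A1)–(A3). Suppose that the coordinates of $z$ under $\Pi_1$ satisfy $\sup_{|t|\ge1}|\mathrm E\exp(itz_j)|\le1-1/K$. Then $|\mathrm E\hat P-P(2|1)|\le Cr/N$.*

**PROOF.** We may again assume that $N$ is large and $r\le N/(2K)$. Every characteristic function $\varphi$ satisfies $1-|\varphi(2t)|^2\le4(1-|\varphi(t)|^2)$. Iterating this inequality gives $|\mathrm E\exp(itz_j)|\le\exp\{-\kappa\min(t^2,1)\}$.

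For $b=1$, the polynomials in Lemma 3(c) are linear and regular. So at least $\kappa N$ of their coefficients have modulus at least $\kappa N^{-1/2}$. Divide these coordinates into nine blocks of nearly equal size. Lemma A.2 bounds the left side of (3) by $C\exp\{-\kappa\min(t^2,N)\}\|f\|_2$. Hence $h=1/N$ is allowed. Now apply (8) and (9) with $\tau=1/N$. ∎

### 3.2. The quadratic rule

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
$$B(\gamma)=\frac{\gamma^2}{(1-\gamma)^2}+\gamma+\log(1-\gamma).$$
Since $B(0)=0$ and $B'(\gamma)=2\gamma(1-\gamma)^{-3}-\gamma(1-\gamma)^{-1}>0$, the function $B$ is positive on $(0,1)$.

**THEOREM 3.** *Let $d=d_Q$, $\Omega=O$, $c=0$, $\Pi_k=N_p(\mu_k,\Sigma)$ and $N_1=N_2=n$. Suppose that $p/n\to\gamma\in(0,1)$ and $\Delta^2/\sqrt n\to\Delta_0\in[0,\infty)$. Put*
$$\eta_0=\frac{\Delta_0}{1-\gamma},\qquad s_0=\frac{2\gamma}{(1-\gamma)^{3/2}}.$$
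*Let $r$ be fixed, and let each $\mathcal T_i$ omit exactly $r$ observations, all from $\Pi_1$. Then $P(2|1)\to\Phi(-\eta_0/s_0)$, and*
$$\sqrt n\,\{\mathrm E\hat P-P(2|1)\}\to r\,B(\gamma)\,\frac{\phi(\eta_0/s_0)}{s_0}>0.$$

**PROOF.** We may take $\mu_1=0$ and $\Gamma_1=\Gamma_2=I_p$. Let $\mathcal T$ have sizes $(n_1,n_2)=(n-j,n)$, where $0\le j\le r$, and let $P_j$ be its expected probability of misclassification.

We first find the limit law of the score. We have
$$(x-\bar x_k)^\top S_k^{-1}(x-\bar x_k)=(n_k-1)|x-\bar x_k|^2/V_k,$$
where the $V_k\sim\chi^2_{n_k-p}$ are independent of each other and of $(x,\bar x_1,\bar x_2)$. In probability,
$$|x-\bar x_1|^2/n\to\gamma,\qquad(|x-\bar x_2|^2-|x-\bar x_1|^2)/\sqrt n\to\Delta_0.$$
By the delta method, $\sqrt n\{(n_2-1)/V_2-(n_1-1)/V_1\}$ tends to $N(0,4(1-\gamma)^{-3})$. By Bartlett's decomposition, $\log(\det S_2/\det S_1)=O_p(1)$. Therefore
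$$d_{\mathcal T}(x)/\sqrt n\to N(\eta_0,s_0^2)\quad\text{in law}.\tag{11}$$
This gives the limit of $P(2|1)$.

Next we show that $h=1/N$ is allowed. The matrices $A$ in Lemma 3(c) satisfy $\|A\|\le CN^{-1/2}$ and $\|A\|_F\ge\kappa$. So at least $\kappa N$ eigenvalues have modulus at least $\kappa N^{-1/2}$. Rotate $z$ to diagonalize $A$, and divide the corresponding coordinates into nine blocks. For a standard normal variable $z_1$,
$$|\mathrm E\exp\{it(\lambda z_1^2+wz_1)\}|\le(1+4t^2\lambda^2)^{-1/4}.$$
Lemma A.2 thus bounds the left side of (3) by $C(1+\kappa t^2/N)^{-\kappa N}\|f\|_2$, which proves (3) for all $t$.

Take $h=1/N$ and $j\ge1$, and let $y$ come from $\Pi_1$. Let $\mathcal G$ be the event that $\mathcal T$ is good, and put $\bar e=\mathrm E_ye$. By (7) and Lemmas 2 and 4,
$$P_j-P_{j-1}=-\mathrm E[1_{\mathcal G}\Lambda(\bar e)]+O(N^{-1}).$$
On $\mathcal G$ we have $|\mathrm E_y[\alpha_1g]|\le C$ and $\|\mathrm E_y[F_1(q)gg^\top]\|\le C$, as is seen by testing against unit vectors. With $\nu=n_1-1$, Section A.4 gives $e_0=-(x-\bar x_1)^\top G(x-\bar x_1)/(\nu\sqrt N)$. Hence (4) and (A.1) show that $\mathrm{Var}_x\bar e\le CN^{-2}$. By (7),
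$$P_j-P_{j-1}=-\mathrm E[1_{\mathcal G}\Lambda(1)\,\mathrm E_{x,y}e]+O(N^{-1}).\tag{12}$$

On $\mathcal G$ the eigenvalues of $G$ are bounded. The Marchenko–Pastur law therefore gives $\mathrm{tr}\,G/\nu\to\gamma/(1-\gamma)$ and $\mathrm{tr}\,G^2/\nu\to\gamma/(1-\gamma)^3$ in probability. By (A.1), $\xi^\top G\xi/\nu$ and $\mathrm E_xu^2/\nu$ have the same two limits. Substitution in (A.7) and (A.8) gives
$$\sqrt N\,\mathrm E_{x,y}e\to-\frac{\gamma}{1-\gamma}+\frac{\gamma}{(1-\gamma)^2}+\log(1-\gamma)+\gamma=B(\gamma)$$
in probability. Here Lemma 3(b) provides uniform integrability. Both $\sqrt N\,\mathrm E_{x,y}e$ and $\Lambda(1)$ are bounded on $\mathcal G$.

Finally, (6) gives
$$-\mathrm E[1_{\mathcal G}\Lambda(1)]=\frac1{2\pi}\int\chi(t/N)\,\mathrm E[1_{\mathcal G}\exp(ita)]\,dt.$$
By (3), (11) and dominated convergence, this tends to the density at zero of $N(\eta_0/\sqrt2,s_0^2/2)$, which is $\sqrt2\phi(\eta_0/s_0)/s_0$. Since $N=2n$, (12) shows that $\sqrt n(P_j-P_{j-1})\to B(\gamma)\phi(\eta_0/s_0)/s_0$. Summing over $j=1,\dots,r$ completes the proof. ∎

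Thus the squared bias of CV for $d_Q$ has the same order as the whole MSE.

### 3.3. Correction by the leave-two-out CV

Let $\hat P_{CV_2}$ be the leave-two-out estimator, averaged over all pairs from $\Pi_1$. Following an idea of Yanagihara and Fujisawa (2012), Nakagawa (2018) proposed
$$\hat P_{\rm I}=\hat P_{CV}-\frac{N_1-2}{N_1}\big(\hat P_{CV_2}-\hat P_{CV}\big).$$

**COROLLARY 1.** *Under (A1)–(A3), $\mathrm{MSE}(\hat P_{\rm I})\le C/N$ for $D_b$ and for $d_Q$. In the setting of Theorem 3, the bias of $\hat P_{\rm I}$ is $o(N^{-1/2})$.*

**PROOF.** For $1\le s<N_1$, consider the estimator (1) in which $\mathcal T_i$ omits $x_{1i}$ and $x_{1,i+s}$, with indices modulo $N_1$. The average of these estimators over $s$ is $\hat P_{CV_2}$. The first assertion follows from Theorem 1 and Minkowski's inequality. The second follows from Theorem 3 with $r=1$ and $r=2$. ∎

## 4. Conclusion

The rate $N^{-1}$ for the MSE of CV does not depend on normality, on equality of the covariance matrices or on linearity of the rule. In high dimensions it holds even for discrete populations, for which CV can be inconsistent for $P(2|1)$ in a fixed dimension. The bias does depend on the rule. For the quadratic rule in the normal model of Theorem 3 it has order $N^{-1/2}$, and the leave-two-out correction removes its leading term.

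We have not optimized the constants or the number of moments. Our proof uses the independence of the coordinates of $z$, so it does not cover general elliptical populations.

## Appendix

### A.1. Lemmas on moments and concentration

In this subsection, $z$ has any number $n$ of independent coordinates satisfying the moment conditions in (A1). For martingale differences $Y_j$ and $\alpha=8,16$, Burkholder's inequality gives $\|\sum Y_j\|_\alpha^2\le C\sum\|Y_j\|_\alpha^2$. Applying it once or twice, we obtain
$$\|w^\top z\|_{16}\le C|w|,\qquad\Big\|\sum_{j<l}a_{jl}z_jz_l\Big\|_{16}^2\le C\sum_{j<l}a_{jl}^2,\qquad\|z^\top Az-\mathrm{tr}A\|_8\le C\|A\|_F.\tag{A.1}$$

By Talagrand (1996, Theorem 6.6), a convex $1$-Lipschitz function of independent variables in $[-T,T]$ deviates from its median by more than $s$ with probability at most $4\exp\{-s^2/(16T^2)\}$. Let $f\ge0$ be convex and $1$-Lipschitz, and suppose that $KnT^{-16}\le1/2$. Conditionally on $\max_j|z_j|\le T$, the coordinates are independent and the median of $f$ is at most $4\mathrm Ef$. Hence
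$$\Pr\{f(z)>4\mathrm Ef+s\}\le KnT^{-16}+4\exp\{-s^2/(16T^2)\}.\tag{A.2}$$

**LEMMA A.1.** *For every matrix $B\neq O$ and every vector $w$,*
$$\Pr(|Bz-w|\le\|B\|_F/8)\le2\exp(-\kappa\|B\|_F^2/\|B\|^2).$$

**PROOF.** For a vector $\epsilon$ of independent random signs, Rudelson and Vershynin (2013, Corollary 2.4) give
$$\Pr(|B\epsilon-w|<\|B\|_F/2)\le2\exp(-\kappa\|B\|_F^2/\|B\|^2).\tag{A.3}$$
Let $z'$ be an independent copy of $z$. The square of the probability in the lemma is at most $\Pr(|B(z-z')|\le\|B\|_F/4)$. The vector $z-z'$ has the law of $(\epsilon_jt_j)_j$, where $t_j=|z_j-z_j'|$.

Choose $C_2=C_2(K)$ so that $\bar t_j=t_j1(t_j\le C_2)$ satisfies $\mathrm E\bar t_j^2\ge1$, and put $\bar B=B\,\mathrm{diag}(\bar t_j)$. Then $\|\bar B\|\le C_2\|B\|$. By Hoeffding's inequality, $\|\bar B\|_F^2\ge\|B\|_F^2/2$ except with probability $\exp(-\kappa\|B\|_F^2/\|B\|^2)$. Condition on all the $t_j$ and on the signs with $t_j>C_2$, apply (A.3) to $\bar B$, and take square roots. ∎

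Let $\mathrm E_J$ denote integration over the coordinates in $J$.

**LEMMA A.2.** *Let $J_1,\dots,J_\ell$ be disjoint sets of coordinates. Let $f$ be a polynomial of degree less than $\ell$ with integrable monomials, and let $Y$ be a bounded function of $z$. For $(\alpha,\alpha')=(1,\infty)$ or $(2,2)$,*
$$|\mathrm E[fY]|\le2^\ell\|f\|_\alpha\max_i\|\mathrm E_{J_i}Y\|_{\alpha'}.$$

**PROOF.** Each monomial of $f$ misses some block, so $\prod_i(I-\mathrm E_{J_i})f=0$. Telescoping gives $f=\sum_i\mathrm E_{J_i}\prod_{j<i}(I-\mathrm E_{J_j})f$. The $i$th term does not depend on the coordinates in $J_i$, and its norm is at most $2^{i-1}\|f\|_\alpha$. Apply Hölder's inequality to each term. ∎

### A.2. Proof of Lemma 1

Constants here may also depend on $M$. By the Cauchy–Schwarz inequality, we may assume that $|t|$ exceeds a large constant. We also have $|t|\le\sqrt N$.

*Choice of blocks.* Put $\rho_j=\min(Na_j^2,1)+N\sum_{l\ne j}a_{jl}^2$. Then $\rho_j\le1+4M^2$, $\sum_j\rho_j\ge N/M^2$ and $\sum_ja_j^2\le M$. Since $m\le KN$, there is a set $J_*$ of at least $\kappa N$ indices on which $Na_j^2\le C$ and $\rho_j\ge\kappa_0$, for a constant $\kappa_0>0$.

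Let $s=\lfloor N|t|^{-8/7}\rfloor\ge\lfloor N^{3/7}\rfloor$. For a uniformly random subset $J\subset J_*$ of size $s$, the mean of $\sum_{j<l,\ j,l\in J}a_{jl}^2$ is at most $M(s/|J_*|)^2$. By averaging, there are nine disjoint subsets $J$ of size $s$, each satisfying
$$\sum_{j<l,\ j,l\in J}a_{jl}^2\le C(s/N)^2.\tag{A.4}$$
By Lemma A.2, it suffices to show that $\|\mathrm E_J\exp(ita)\|_2\le C|t|^{-11/5}$ for each of them.

Up to a function of $z_{J^c}$, the polynomial $a$ equals $N^{-1/2}\sum_{j\in J}Y_j+\zeta$, where
$$Y_j=w_jz_j+\sqrt NA_{jj}\{z_j^2-1-(\mathrm Ez_j^3)z_j\},\qquad\zeta=\sum_{j<l,\ j,l\in J}a_{jl}z_jz_l.$$
In this proof $w=w^0+Bz_{J^c}$, with $w^0_j=\sqrt Na_j$ and $B=(\sqrt Na_{jl})_{j\in J,\,l\notin J}$. We have $|w_j^0|\le C$, $\|B\|\le2M$ and $\|B\|_F^2\le4M^2s$. By (A.4),
$$\sum_{j\in J}\min\{(w_j^0)^2,1\}+\|B\|_F^2\ge\kappa_0s-Cs^2/N\ge\kappa_0s/2.\tag{A.5}$$

*Size of the coefficients.* We claim that, with probability at least $1-CN^{-11/5}$,
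$$|w|^2\le Cs,\qquad\sum_{j\in J}\min(w_j^2,1)\ge\kappa s.\tag{A.6}$$
Put $\eta=\sqrt{\kappa_0}/20$. Apply (A.2) with $T=N^{1/5}$, and note that $s/T^2\ge N^{1/35}/2$. With the stated probability, $|Bz_{J^c}|\le4\|B\|_F+\eta\sqrt s$. This gives the first bound in (A.6).

If $\|B\|_F\le\eta\sqrt s$, then (A.5) and the triangle inequality give
$$\Big\{\sum_{j\in J}\min(w_j^2,1)\Big\}^{1/2}\ge10\eta\sqrt s-5\eta\sqrt s,$$
which is the second bound.

Suppose instead that $\|B\|_F>\eta\sqrt s$. For small $\varepsilon$, deleting at most $\varepsilon s$ rows of $B$ leaves a squared Frobenius norm of at least $\eta^2s/2$. By Lemma A.1, the remaining coordinates of $w$ have squared length at least $\kappa s$, except with probability $2\exp(-\kappa s)$. Here $\kappa$ does not depend on $\varepsilon$. There are at most $\exp\{\varepsilon(1-\log\varepsilon)s\}$ choices of the deleted rows. So for a small fixed $\varepsilon$, the conclusion holds for all choices at once, except with probability $2\exp(-\kappa s/2)$. Now either more than $\varepsilon s$ coordinates satisfy $|w_j|>1$, or we may delete all such coordinates. In both cases the second bound in (A.6) follows.

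*Integration over the block.* Fix $z_{J^c}$ satisfying (A.6). At least $\kappa s$ indices have $\kappa\le|w_j|\le C$. For these indices, $\mathrm{Var}\,Y_j\ge w_j^2$ and $\mathrm E|Y_j|^3\le C$. Hence
$$|\mathrm E\exp(itY_j/\sqrt N)|\le\exp(-\kappa t^2/N)\qquad(|t|\le\kappa\sqrt N).$$
Divide these indices into $31$ blocks of nearly equal size. By (A.1) and (A.4), $\|t\zeta\|_{16}\le C|t|^{-1/7}$. The Taylor polynomial $\sum_{\ell\le15}(it\zeta)^\ell/\ell!$ has degree at most $30$, contains each variable to a power at most $15$, and has bounded $L^1$ norm. It differs from $\exp(it\zeta)$ by at most $|t\zeta|^{16}$. Lemma A.2 with $(\alpha,\alpha')=(1,\infty)$ gives
$$|\mathrm E_J\exp(ita)|\le C\exp(-\kappa t^2s/N)+C|t|^{-16/7}\le C|t|^{-16/7}.$$
Including the event on which (A.6) fails, we obtain
$$\|\mathrm E_J\exp(ita)\|_2\le C|t|^{-16/7}+CN^{-11/10}\le C|t|^{-11/5}.\qquad∎$$

### A.3. Proof of Lemma 2

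Let $n_k\ge N/(3K)$ be the class sizes of $\mathcal T$. Let $Z_k$ be the $n_k\times m$ matrix of the vectors $z$ in class $k$, and let $H_k=I-\mathbf 1\mathbf 1^\top/n_k$. Then $W_k=\Gamma_kZ_k^\top H_kZ_k\Gamma_k^\top$.

For a matrix $Z$ with independent centered entries, Latała (2005) proved
$$\mathrm E\|Z\|\le C\Big\{\max_i\Big(\sum_j\mathrm Ez_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathrm Ez_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathrm Ez_{ij}^4\Big)^{1/4}\Big\}.$$
By this and (A.2) with $T=N^{1/4}$, the event $\mathcal E=\{\max_k\|Z_k\|\le C\sqrt N\}$ has probability at least $1-CN^{-2}$. On $\mathcal E$, part (a) and the upper bound in (b) hold. Each of Steps 1–3 removes from $\mathcal E$ an event of probability at most $C\exp(-\kappa N)$.

Call $w\in\mathbb R^m$ *$\varepsilon$-compressible* if $\sum_j\min(w_j^2,N^{-1})\le\varepsilon^2$. Such a vector is within $\varepsilon$ of a vector with at most $\varepsilon^2N$ nonzero coordinates. By counting supports and using volumetric nets, all $\varepsilon$-compressible vectors of length at most $C$ lie within $2\varepsilon$ of a set $\mathcal N_\varepsilon$ of such sparse vectors, where
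$$\log|\mathcal N_\varepsilon|\le C\varepsilon^2\log(1/\varepsilon)N\qquad(\varepsilon\le1/2).$$

*Step 1: the smallest eigenvalue.* There is nothing to prove if $\Omega\ge(N/K)I$. Otherwise we treat $S$. The proof for $S_k$ is the same with one class.

The linear map $Z\mapsto H_kZw$ has Frobenius norm $\sqrt{n_k-1}\,|w|$ and operator norm $|w|$. By Lemma A.1, $|H_kZ_kw|\ge\kappa\sqrt N|w|$ except with probability $2\exp(-\kappa N)$. Take a union bound over $\mathcal N_\varepsilon$ for a small fixed $\varepsilon$. On $\mathcal E$, it follows that $v^\top W_kv\ge\kappa N$ for every unit vector $v$ such that $\Gamma_k^\top v$ is $\varepsilon$-compressible.

Let $\mathcal V$ be the set of unit vectors for which neither $\Gamma_1^\top v$ nor $\Gamma_2^\top v$ is $\varepsilon$-compressible. For $v\in\mathcal V$ and any real $s$, the linear function $a(z)=v^\top\Gamma_kz-s$ is $C$-regular. Fix $\eta\in(0,1)$ and let $N$ be large. Lemma 1 gives $\mathrm E\,\omega(a/\eta)\le C\eta$, as in (7). Therefore $\mathrm E\exp(-a^2/\eta^2)\le C\eta$. With $n=n_1+n_2$, independence of the rows and Markov's inequality give
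$$\Pr\Big(\sum_k|Z_k\Gamma_k^\top v-s_k\mathbf 1|^2\le\eta^2n\Big)\le(C\eta)^n$$
for all real $s_1,s_2$.

Suppose that $\mathcal E$ holds and $v^\top(W_1+W_2)v\le\eta^2n/4$ for some $v\in\mathcal V$. Let $s_k$ be the mean of the entries of $Z_k\Gamma_k^\top v$, so that $|s_k|\le C$. Then the last displayed event occurs at some point of a fixed $\kappa\eta$-net of $\mathcal V\times[-C,C]^2$. The net has at most $(C/\eta)^{p+2}$ points, and $n-p-2\ge N/(3K)$. The total probability is at most $C^N\eta^{N/(3K)}$, which is at most $\exp(-N)$ for small $\eta$. This proves (b).

*Step 2: the linear part.* Consider $D_b$ with $\sigma=1$, and put $w_*=\Gamma^\top S^{-1}\delta$. Then $|w_*|\le C$. With $\nu=n-2$, define
$$g_w=\nu^{-1}H_1Z_1w-n_1^{-1}\mathbf 1,\qquad\Psi(w)=\Gamma Z_1^\top g_w+\nu^{-1}(W_2+\Omega)\Gamma w+\bar x_2.$$
We have $\Psi(w_*)=SS^{-1}\delta-\bar x_1+\bar x_2=0$, and $\Psi$ is $C$-Lipschitz on $\mathcal E$.

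Fix $w\in\mathcal N_\varepsilon$ with support $J$, where $\varepsilon^2\le1/(2K)$. Condition on $Z_2$ and on the columns of $Z_1$ in $J$. This fixes $g_w$, and $|g_w|^2\ge1/n_1$ because $H_1\mathbf 1=0$. The vector $\Psi(w)$ is an affine function of the other columns. Its linear part has operator norm at most $|g_w|$ and squared Frobenius norm at least $(p-|J|)|g_w|^2$.

Lemma A.1 gives $\Pr(|\Psi(w)|\le\kappa)\le2\exp(-\kappa N)$, with $\kappa$ independent of $\varepsilon$. If $w_*$ were $\varepsilon$-compressible, some $w\in\mathcal N_\varepsilon$ would satisfy $|\Psi(w)|\le2C\varepsilon$. For a small fixed $\varepsilon$, a union bound excludes this. Thus $\rho(w_*^\top z)\ge\kappa$.

*Step 3: the quadratic part.* Let $(S_*,G_2)$ be $(S,O)$ for $D_b$ and $(S_1,S_2^{-1})$ for $d_Q$. Condition on $Z_2$. Then $S_*$ is $W_1/\nu$ plus a fixed matrix, where $\nu$ has order $N$. We first show that, for every fixed matrix $S_0$,
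$$\Pr(\mathcal E,\ \|S_*-S_0\|_F\le\kappa_1\sqrt N\mid Z_2)\le4\exp(-\kappa N^2)$$
with a constant $\kappa_1>0$.

Let $\Gamma_J$ consist of the $\lfloor p/2\rfloor$ longest columns of $\Gamma$. Then $\|\Gamma_J\|_F^2\ge|J|p/m\ge\kappa N$. Let $\Pi_\perp$ be the projection onto the orthogonal complement of these columns. Its rank is at least $p/2$.

The matrix $Y=\Pi_\perp\Gamma Z_1^\top H_1$ depends only on the columns of $Z_1$ outside $J$. As a linear function of $Z_1$, it has operator norm $1$ and Frobenius norm at least $\kappa N$. By Lemma A.1, $\|Y\|_F\ge\kappa N$ except with probability $2\exp(-\kappa N^2)$. On $\mathcal E$, also $\|Y\|\le C\sqrt N$.

Fix the columns outside $J$ so that these two bounds hold. Then $\Pi_\perp W_1$ equals $YZ_{1,J}\Gamma_J^\top$ plus a fixed matrix. As a linear function of $Z_{1,J}$, the first term has Frobenius norm $\|Y\|_F\|\Gamma_J\|_F\ge\kappa N^{3/2}$ and operator norm at most $C\sqrt N$. A second application of Lemma A.1 proves the displayed bound.

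Now suppose that (b) holds and that the off-diagonal part of $\Gamma^\top(S_*^{-1}-G_2)\Gamma$ has Frobenius norm at most $\varepsilon\sqrt N$. Its diagonal entries are bounded. Hence
$$\|\Gamma^\top(S_*^{-1}-G_2)\Gamma-\Lambda_0\|_F\le2\varepsilon\sqrt N$$
for one of at most $(C/\varepsilon)^m$ fixed diagonal matrices $\Lambda_0$.

The map $A\mapsto\Gamma^\top A\Gamma$ preserves the Frobenius norm, and $S_*-S_0=S_*(S_0^{-1}-S_*^{-1})S_0$. So, for given $\Lambda_0$, the matrices $S_*$ of norm at most $C$ that satisfy the last inequality form a set of diameter at most $4C^2\varepsilon\sqrt N$. Choose $\varepsilon$ with $4C^2\varepsilon\le\kappa_1$. The total probability is at most $4(C/\varepsilon)^m\exp(-\kappa N^2)$. Outside this event, the off-diagonal part has Frobenius norm at least $\kappa\sqrt N$.

*Step 4: regularity.* For $d_Q$, we have $A=N^{-1/2}\Gamma^\top(S_2^{-1}-S_1^{-1})\Gamma$. For $D_b$,
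$$a_{\mathcal T}(x)=\sigma^{-1}\{2\delta^\top S^{-1}(x-\bar x_1)+\delta^\top S^{-1}\delta-c\}+\beta N^{-1/2}(x-\bar x_1)^\top S^{-1}(x-\bar x_1).$$
In both cases, (a), (b) and (A.1) give $\|A\|\le CN^{-1/2}$ and $\mathrm{Var}\,a_{\mathcal T}\le C$. For $d_Q$, Step 3 gives the lower bounds in (c).

For $D_b$, the last term has standard deviation at most $C|\beta|$. If $|\beta|\le\beta_0$ for a small constant $\beta_0<1$, then $\sigma=1$, and Step 2 and (2) give $\rho(a_{\mathcal T})\ge\kappa-C\beta_0\ge\kappa/2$. If $|\beta|>\beta_0$, Step 3 gives $\rho(a_{\mathcal T})\ge\kappa\beta_0$. ∎

### A.4. Proof of Lemma 3

Let $\nu$ be the divisor in the definition of $G^{-1}$, and put $\lambda=Nn_k/\{(n_k+1)\nu\}\in[\kappa,C]$. Adding $y$ replaces $G^{-1}$ by $\frac{\nu}{\nu+1}(G^{-1}+\lambda\xi\xi^\top/N)$. Its inverse is
$$(1+\nu^{-1})G-F(q)gg^\top/N,\qquad F(q)=\frac{(1+\nu^{-1})\lambda}{1+\lambda q}.$$
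The functions $F(q)$, $F'(q)$ and $qF(q)$ are bounded on $[0,\infty)$.

The mean $\bar x_l$ moves by $s_l\xi/N$, where $s_k=N/(n_k+1)$ and $s_l=0$ for $l\ne k$. Put $Q_l=(x-\bar x_l)^\top G(x-\bar x_l)$, $u_1=u$ and $u_2=u+\sqrt\sigma v$. The new value of $Q_l$ is
$$Q_l^+=(1+\nu^{-1})(Q_l-2s_lu_l/N+s_l^2q/N)-F(q)(u_l-s_lq)^2/N.$$
Therefore
$$Q_l^+-Q_l=Q_l/\nu-F(q)u_l^2/N+(t_lu_l+t_l')/N,\tag{A.7}$$
where $t_l,t_l'$ are functions of $q$ with $|t_l|\le C$ and $|t_l'|\le Cq$.

For $D_b$, we have $\sigma e=(Q_2^+-Q_2)-b(Q_1^+-Q_1)$ and
$$u_2^2-bu_1^2=(1-b)u^2+2\sqrt\sigma\,uv+\sigma v^2.$$
Since $(1-b)/\sigma=\beta N^{-1/2}$, $\sigma\ge1$ and $|b|\le2\sigma$, we obtain (4) with $e_0=D_b(x)/(\sigma\nu)$, $F_1=-F$ and $F_0=0$.

For $d_Q$, the determinant formula for a rank-one update gives
$$\sqrt Ne=(-1)^k\{Q_k^+-Q_k+\log(1+\lambda q)-p\log(1+\nu^{-1})\}.\tag{A.8}$$
This gives (4) with $e_0=(-1)^kQ_k/(\sigma\nu)$ and $F_1=-(-1)^kF$. The function $F_0$ consists of the logarithmic terms.

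In both cases, Lemma 2(a),(b) and (A.1) show that $\|e_0\|_2\le C\tau$ and $\sqrt N|e_0|\le C(1+|x|^2/N)$. This proves (a).

For (b), take
$$U=C(1+|x|^2/N+q+v^2+u^2/N).$$
By (A.1), $\|v\|_{16}\le C$, the variables $|x|^2/N$ and $|\xi|^2/N$ have bounded $L^8$ norms, and $\mathrm E_xu^{16}\le C|g|^{16}$. Thus $\|U\|_8\le C$.

For (c), let $\mathcal Y=\{|\xi|^2\le CN,\ |v|\le N^{1/8}\}$. By (A.1) and Markov's inequality, $\Pr(y\notin\mathcal Y)\le CN^{-2}$. For $y\in\mathcal Y$, part (b) gives $(\mathrm E_xe^2)^{1/2}\le CN^{-1/4}$. The matrix of the quadratic part of $e$ has Frobenius norm at most $CN^{-1}+CN^{-3/2}|g|^2\le CN^{-1/2}$. Now (2) proves (c). ∎

### A.5. Proof of Lemma 4

Let $T_y=R(\mathcal T+y)-R(\mathcal T)-\Lambda(e)$. For $y\in\mathcal Y$, Taylor's formula and (7) give
$$|T_y|=\Big|\int_0^1(1-\theta)\,\mathrm E_x[e^2\psi''(a+\theta e)]\,d\theta\Big|\le CN^{-1}(\mathrm E_xU^4)^{1/2}.$$
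For every $y$, the boundedness of $\psi$ and (7) give $T_y^2\le C+CN^{-1}\mathrm E_xU^2$. Consequently,
$$\mathrm E_yT_y^2\le CN^{-2}+C\Pr(y\notin\mathcal Y)+CN^{-1}\|U\|_4^2\Pr(y\notin\mathcal Y)^{1/2}\le CN^{-2}.$$

The linear functional $\Lambda$ does not depend on $y$. By (7) and (A.1), $|\Lambda(1)|\le C$, $\Lambda(u)=w^\top g$ and $\Lambda(u^2)=g^\top Bg$, with a fixed vector $w$ and a fixed symmetric matrix $B$ such that $|w|,\|B\|\le C$. Put $\tilde q=g^\top Bg/N$. By (4),
$$\Lambda(e)=\Lambda(e_0)+N^{-1}\{\alpha_1w^\top g+\alpha_0\Lambda(1)\}+\beta N^{-1/2}\{F_1(q)\tilde q+F_0(q)\Lambda(1)\}.$$
The first term is a constant of modulus at most $C\tau$. The second has $L^2$ norm at most $C/N$.

By (A.1), $q$ and $\tilde q$ have bounded means and variances at most $C/N$. Since $F_1$ is bounded and $F_0,F_1$ are Lipschitz, the last expression in braces differs from its value at $(\mathrm Eq,\mathrm E\tilde q)$ by at most $C(|q-\mathrm Eq|+|\tilde q-\mathrm E\tilde q|)$. So the third term has variance at most $CN^{-2}$ and mean of modulus at most $C|\beta|N^{-1/2}$. This proves the remaining two assertions. ∎
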